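# Sharp Worst-Case Rate for Sequential Subspace Correction under the assumptions of the parallel method

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $F$ be a smooth, strongly convex functional on a reflexive Banach space $V$, and let $K\subset V$ be nonempty, closed and convex. We study the problem
$$\min_{v\in K}F(v)\tag{1}$$
when $V$ is a sum of $m\ge2$ closed subspaces, which may overlap:
$$V=V_1+V_2+\cdots+V_m.\tag{2}$$

The subspace corrections can be computed in parallel or one after another. Tai, Heimsund and Xu [THX01] state both algorithms, each with a damping parameter $\alpha$, and they avoid the decomposition of $K$ used in [Tai03]. They prove a linear rate for the parallel algorithm. Their assumption on $K$ is that every difference $v-w$ of points of $K$ has a stable decomposition $\sum z_i$ with each $w+z_i$ in $K$. Their sequential algorithm, stated for $0<\alpha<1$, is tested but not analysed. We ask what the same assumption gives for the sequential algorithm, and whether its damping is needed.

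Without constraints, one pair of constants controls both algorithms and the sequential one needs no damping [GO95, TX02]. The cyclic order can be slower than random sampling, but by a factor polynomial in $m$ [SY21]. With constraints, the assumption of [THX01] is the one used for parallel methods [Par20] and for independent random sampling [JPX25]. Sequential methods have been analysed under a stronger assumption, in which the decomposition must remain admissible after the earlier corrections of the sweep [BTW03, Bad06]. Park [Par27] recently obtained a variational identity for the contraction factor of one sweep for composite quadratic problems. His general upper bound [Par27, §3.2] also uses decompositions that depend on the earlier corrections. We know of no earlier sharp rate, or counterexample, under the assumption of [THX01] alone.

Under that assumption, the answer is governed by the number
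$$\Phi=\frac{m\,\alpha^2(1-\alpha)^{m-2}}{1-(1-\alpha)^m}.\tag{3}$$
Below, worst cases are taken over the problems whose stability constant times condition number is at most a fixed $M>1$.

* For every $0<\alpha<1$, the sequential algorithm converges linearly (Theorem 1).
* For $m\ge3$, its worst-case factor $\rho$ per sweep satisfies $1-\rho\asymp\Phi$, uniformly in $m$ and $\alpha$. Moreover, $(1-\rho)/\Phi\to1$ as $(1-\alpha)^m\to0$ (Theorem 2). For example, $\alpha=1/2$ gives $\Phi=m/(2^m-1)$, while the parallel algorithm gains at least a fraction of order $1/m$ per iteration. An exponential loss persists when the strengthened Cauchy–Schwarz constant is bounded (Theorem 3).
* For $m\ge3$, any ordering and damping parameters fixed in advance need at least of the order of $m^2$ subspace solves to halve the error in the worst case. So does random reshuffling (Theorem 4). Independent sampling needs $O(m)$.
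* Without damping, the algorithm converges linearly for $m=2$. For every $m\ge3$ it can converge to a point which is not the solution (Theorem 5).

All our examples are finite dimensional and have a quadratic $F$. Those for Theorems 2–4 depend on the number of steps considered. They are not finite element problems. For the usual decompositions of the second order obstacle problem, the stronger assumption holds and no damping is needed [BTW03, Bad06, Par27].

## The two algorithms and their assumptions

For $w\in K$, put
$$T_iw=\arg\min\{F(v):\ v\in(w+V_i)\cap K\}.\tag{4}$$
A *step* $(i,\alpha)$, with $0<\alpha\le1$, replaces $w$ by $(1-\alpha)w+\alpha T_iw$.

**Algorithm 1** *Fix $u^0\in K$ and $0<\alpha\le1/m$. Set $u^{n+1}=u^n+\alpha\sum_{i=1}^m(T_iu^n-u^n)$.*

**Algorithm 2** *Fix $u^0\in K$ and $0<\alpha\le1$. Obtain $u^{n+1}$ from $u^n$ by the sweep of steps $(1,\alpha),(2,\alpha),\dots,(m,\alpha)$.*

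We use the three assumptions of [THX01]. First, $F$ is Gâteaux differentiable and, for some $\kappa>0$,
$$\langle F'(w)-F'(v),w-v\rangle\ge\kappa\|w-v\|^2,\qquad\forall v,w\in V.\tag{5}$$
Second, for all $v,w\in K$ there are $z_i\in V_i$ with
$$v-w=\sum_{i=1}^mz_i,\qquad w+z_i\in K,\qquad\sum_{i=1}^m\|z_i\|^2\le C_1^2\|v-w\|^2.\tag{6}$$
Third, for all $w_{ij}\in V$, $u_i\in V_i$ and $v_j\in V_j$,
$$\sum_{i,j=1}^m|\langle F'(w_{ij}+u_i)-F'(w_{ij}),v_j\rangle|\le C_2\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{7}$$
We also use a constant $L$ for a single term of this sum:
$$|\langle F'(w+u_i)-F'(w),v_j\rangle|\le L\|u_i\|\,\|v_j\|.\tag{8}$$
Inequality (7) implies (8) with $L=C_2$, and (8) implies (7) with $C_2=mL$. We call $L/\kappa\ge1$ the condition number.

By (5), the minimizers in (1) and (4) exist and are unique. We write $u$ for the solution of (1). Integration along segments gives, for $v,w\in V$ and $z\in V_i$,
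$$\begin{aligned}F(v)&\ge F(w)+\langle F'(w),v-w\rangle+\tfrac\kappa2\|v-w\|^2,\\ F(w+z)&\le F(w)+\langle F'(w),z\rangle+\tfrac L2\|z\|^2.\end{aligned}\tag{9}$$

For comparison we recall the known estimate for the parallel and randomized methods, cf. [Par20, JPX25]. Let $\gamma=\min\{1,\kappa/(LC_1^2)\}$. Decompose $u-w$ by (6), compare $T_iw$ with $w+\gamma z_i$, and use (9). This gives
$$\sum_{i=1}^m\big(F(w)-F(T_iw)\big)\ge\gamma\big(F(w)-F(u)\big),\qquad\forall w\in K.\tag{10}$$
Hence Algorithm 1 contracts the error $F(u^n)-F(u)$ by the factor $1-\alpha\gamma$. One undamped step with a uniformly random index contracts its expectation by $1-\gamma/m$.

## The convergence of the damped sequential method

**Theorem 1** *Assume (5)–(8). Let $0<\alpha<1$, or let $m=2$ and $\alpha=1$, in which case $\Phi=2$. Then Algorithm 2 satisfies*
$$F(u^{n+1})-F(u)\le\Big(1-\frac1{1+C^*}\Big)^n\big(F(u^0)-F(u)\big),\qquad n\ge0,\tag{11}$$
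*with*
$$C^*=\frac1\Phi+\frac B\alpha,\qquad B=2C_1^2\Big(\frac L\kappa+\frac{\alpha^2C_2^2}{\kappa^2}\Big).\tag{12}$$

**Proof.** Put $\beta=1-\alpha$, with $\beta^0=1$. Let $w_k$ be the iterate after $k$ steps, so that $u^n=w_{nm}$. Let $i_k$ be the index used in step $k$, and set
$$\hat w_k=T_{i_k}w_{k-1},\qquad\Delta_k=F(w_{k-1})-F(\hat w_k),\qquad d_k=F(w_k)-F(u).$$
The optimality of $\hat w_k$, (9) and the convexity of $F$ give
$$\Delta_k\ge\tfrac\kappa2\|\hat w_k-w_{k-1}\|^2,\qquad d_{k-1}-d_k\ge\alpha\Delta_k,\qquad F(w_k)-F(\hat w_k)\le\beta\Delta_k.\tag{13}$$

A damped step leaves a fraction $\beta$ of every admissible correction admissible. Indeed, if $w_k+z\in K$, then $w_{k+1}+\beta z=\beta(w_k+z)+\alpha\hat w_{k+1}\in K$. By induction,
$$w_k+z\in K\quad\Longrightarrow\quad w_{k+l}+\beta^lz\in K,\qquad l\ge0.\tag{14}$$

Fix $k\ge1$ and put $R=\|u-w_k\|$. Use (6) to write $u-w_k=\sum_{l=0}^{m-1}z_l$, numbered so that $z_l\in V_{i_{k+l}}$. By (9),
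$$d_k+\tfrac\kappa2R^2\le-\sum_{l=0}^{m-1}\langle F'(w_k),z_l\rangle.\tag{15}$$

Let $\theta=\kappa/(2LC_1^2)$. For $l\ge1$ put $\theta_l=\min\{\theta,\beta^{l-1}\}$. By (14), the point $w_{k+l-1}+\theta_lz_l$ is admissible in step $k+l$. Thus
$$\Delta_{k+l}\ge-\theta_l\langle F'(w_{k+l-1}),z_l\rangle-\tfrac L2\theta_l^2\|z_l\|^2,$$
and therefore
$$-\langle F'(w_{k+l-1}),z_l\rangle\le(\beta^{1-l}+\theta^{-1})\Delta_{k+l}+\tfrac{L\theta}2\|z_l\|^2.\tag{16}$$
For $l=0$ we use the step just made. With $\theta_0=\min\{\theta,1\}$, the point $w_k+\theta_0z_0$ is admissible in step $k$. So (13) gives $F(w_k)-F(w_k+\theta_0z_0)\le\beta\Delta_k$, and
$$-\langle F'(w_k),z_0\rangle\le(\beta+\theta^{-1})\Delta_k+\tfrac{L\theta}2\|z_0\|^2.\tag{17}$$
The last terms of (16) and (17) add up to at most $\kappa R^2/4$.

The change of the derivative during these steps is bounded by (7), (6) and (13):
$$\begin{aligned}\sum_{l=1}^{m-1}\langle F'(w_{k+l-1})-F'(w_k),z_l\rangle&=\sum_{l=1}^{m-1}\sum_{p=1}^{l-1}\langle F'(w_{k+p})-F'(w_{k+p-1}),z_l\rangle\\&\le\alpha C_1C_2R\Big(\frac2\kappa\sum_{p=0}^{m-1}\Delta_{k+p}\Big)^{1/2}\\&\le\frac\kappa4R^2+\frac{2\alpha^2C_1^2C_2^2}{\kappa^2}\sum_{p=0}^{m-1}\Delta_{k+p}.\end{aligned}$$
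Insert these estimates in (15). The terms with $R^2$ cancel, and (13) gives
$$\alpha d_k\le\sum_{l=0}^{m-1}c_l\,(d_{k+l-1}-d_{k+l}),\qquad c_l=\beta^{1-l}+B.\tag{18}$$

Since
$$\sum_{l=0}^{m-1}\beta^{1-l}=\frac{m\alpha}\Phi,\tag{19}$$
the sum $W=\sum_lc_l$ equals $m\alpha C^*$. Put $E_k=\sum_lc_ld_{k+l-1}$. The $d_k$ are nonincreasing, so (18) yields
$$E_k-E_{k+1}\ge\alpha d_k\ge\frac{E_{k+1}}{mC^*}.$$
Consequently
$$Wd_{(n+1)m}\le E_{nm+1}\le\Big(1+\frac1{mC^*}\Big)^{-nm}E_1\le\Big(1+\frac1{C^*}\Big)^{-n}Wd_0.$$
This is (11). ∎

## A family of problems with simple bounds

From now on $m\ge3$. We construct problems in which corrections of very small norm block the subspaces that are about to be used.

Write $|\cdot|$ for the Euclidean norm and $\mathbf e_l$ for the unit vectors of $\mathbb R^m$. Put
$$S(z)=\sum_lz_l,\qquad Z_j=\Big\{z\in\mathbb R^m:\ \sum_{l\ne j}z_l=0\Big\}.$$
The first lemma is a conformal decomposition in the sense of [Roc69].

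**Lemma 1** *Every $z\in\mathbb R^m$ is a sum of vectors $z^j\in Z_j$ such that*
$$z^j_l=\theta_{jl}z_l,\qquad\theta_{jl}\ge0,\qquad\sum_j\theta_{jl}=1,\qquad\sum_j|S(z^j)|=|S(z)|.$$
*If $S(z)=0$, one can take $\theta_{jj}=0$ for all $j$.*

**Proof.** Replacing $z$ by $-z$ if necessary, assume $S(z)\ge0$. As long as some $z_l$ is negative, some $z_i$ is positive. Subtract $\min\{z_i,-z_l\}(\mathbf e_i-\mathbf e_l)$ from $z$ and assign this vector to an index $j\notin\{i,l\}$. Each such operation creates a new zero entry. The final remainder is $\sum c_j\mathbf e_j$ with $c_j\ge0$, and we assign $c_j\mathbf e_j$ to $j$.

Let $z^j$ be the sum of the vectors assigned to $j$. Its nonzero entries have the signs of the corresponding entries of the original $z$, and $S(z^j)=z^j_j=c_j$. Where $z_l=0$, the weights $\theta_{jl}$ can be chosen freely. ∎

A *schedule* is a finite sequence of steps $(i_k,\alpha_k)$. We keep the notation $d_k$ for the error after $k$ steps. A *word* is a nonempty finite sequence of indices in which neighbours are different. We write $\omega_k$ for the word obtained from $i_1,\dots,i_k$ by collapsing each run of equal indices to one letter. A *rule* $\pi$ assigns to each word an index different from its last letter.

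Given a schedule, a rule and a vector $s^0\ge0$ with $S(s^0)=1$, define
$$p_k=\pi(\omega_k),\qquad\hat s^k=\big(S(s^{k-1})-s^{k-1}_{i_k}\big)\mathbf e_{p_k},\qquad s^k=(1-\alpha_k)s^{k-1}+\alpha_k\hat s^k.\tag{20}$$
An undamped step thus removes the mass at $i_k$ and moves all other mass to the *target* $p_k$. In general,
$$S(s^k)=S(s^{k-1})-\alpha_ks^{k-1}_{i_k}.\tag{21}$$
The next lemma shows that every rule is realized by a quadratic problem with nearly ideal constants.

**Lemma 2** *Let $0<\delta<1$, a rule $\pi$, a vector $s^0$ as above and finitely many schedules be given. There are a finite dimensional problem (1)–(2) and a starting point with the following properties. The functional $F$ is quadratic, $K$ is defined by the nonnegativity of $m$ coordinates, and (5), (6), (8) hold with $\kappa=1-\delta$, $C_1=1$, $L=1+\delta$. At every step of each of the schedules,*
$$d_k/d_0\ge S(s^k)-\delta.\tag{22}$$

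**Proof.** *An auxiliary problem.* We first build an unconstrained problem which records the indices used. It is a branching version of the tridiagonal quadratics used for lower complexity bounds, see [Nes04].

Let $N$ bound the lengths of the schedules. Let $H$ be the Euclidean space with one coordinate for each word of length at most $N$. Let $H_j$ be spanned by the coordinates of the words ending in $j$. Call two words adjacent if one arises from the other by appending a letter. The adjacency matrix $A$ has norm at most $m$. With $f$ the indicator vector of the one-letter words, put
$$Q(x)=\tfrac12|x|^2-\tfrac\eta2x^TAx-f^Tx,\qquad\eta=\frac\delta{2m}.$$
Adjacent words end in different letters. Hence minimizing $Q$ over $x+H_j$ replaces $x_\omega$ by $f_\omega+\eta(Ax)_\omega$ for every $\omega$ ending in $j$.

Apply one of the schedules to $Q$, starting from $x^0=0$. Denote the iterates by $x^k$ and the subspace minimizers by $\hat x^k$. By induction, these vectors are nonnegative and vanish at every word that is not a subsequence of $i_1,\dots,i_k$. A word that is such a subsequence either equals $\omega_k$ or is shorter.

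Both vectors are also positive at $\omega_k$. For $k=1$ this is due to $f$. If $i_k\ne i_{k-1}$, then $\hat x^k_{\omega_k}\ge\eta x^{k-1}_{\omega_{k-1}}$. If $i_k=i_{k-1}$, then $\hat x^k=\hat x^{k-1}$. In all cases $x^k\ge\alpha_k\hat x^k$.

With $|\omega|$ the length of $\omega$, define $G:H\to\mathbb R^m$ by
$$(Gx)_l=\sum_{\omega:\ \pi(\omega)=l}\mu_{|\omega|}x_\omega.$$
Choose $\mu_1,\mu_2,\dots,\mu_N>0$ successively, so large that for all the schedules and all $k$,
$$(G\hat x^k)_{p_k}>(G\hat x^k)_l,\qquad l\ne p_k.\tag{23}$$
This is possible because the left side is at least $\mu_{|\omega_k|}\hat x^k_{\omega_k}$, while the right side involves only earlier weights. Then scale $G$ so that its norm is at most $\delta/2$.

*The problem and its constants.* For $\varepsilon>0$ and $\Lambda\ge1$, take
$$V=\mathbb R^m\times H,\qquad V_j=Z_j\times H_j,\qquad K=\{(s,x):\ s\ge0\},$$
$$\|(s,x)\|^2=S(s)^2+\varepsilon^2|s|^2+|x|^2,$$
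$$F(s,x)=\Lambda S(s)+\tfrac12S(s)^2+\tfrac{\varepsilon^2}2|s|^2-\varepsilon s^TGx+Q(x).$$
The quadratic form of the Hessian differs from $\|(s,x)\|^2$ by
$$|\eta x^TAx+2\varepsilon s^TGx|\le\delta\|(s,x)\|^2.$$
This gives $\kappa$ and $L$.

To verify (6), split the $s$-component of $v-w$ by Lemma 1, and split its $x$-component orthogonally among the $H_j$. Every coordinate of $w+z_j$ then lies between the corresponding coordinates of $w$ and $v$, so $w+z_j\in K$. For each of the three terms of the squared norm, the sum over the pieces is at most the value for $v-w$. Thus $C_1=1$.

*The iterates.* Start from $(s^0,0)$. Put $x^0_\varepsilon=0$, let $\hat x^k_\varepsilon$ minimize $F(\hat s^k,\cdot)$ over $x^{k-1}_\varepsilon+H_{i_k}$, and set
$$x^k_\varepsilon=(1-\alpha_k)x^{k-1}_\varepsilon+\alpha_k\hat x^k_\varepsilon.$$
These vectors do not depend on $\Lambda$, and $\hat x^k_\varepsilon\to\hat x^k$ as $\varepsilon\to0$. At the point $\hat w=(\hat s^k,\hat x^k_\varepsilon)$,
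$$g_l:=\frac{\partial F}{\partial s_l}=\Lambda+S(\hat s^k)-\varepsilon(G\hat x^k_\varepsilon)_l+\varepsilon^2\hat s^k_l.$$
By (23), we can fix $\varepsilon$, independently of $\Lambda$, so that $g_l\ge g_{p_k}>0$ for all $l$, all $k$ and all the schedules.

Since $p_k\ne i_k$, the point $\hat w$ belongs to $K\cap\big((s^{k-1},x^{k-1}_\varepsilon)+V_{i_k}\big)$. Every point $(s,x)$ of this set has $s\ge0$ and $\sum_{l\ne i_k}s_l=S(\hat s^k)$. The derivative of $F$ at $\hat w$ vanishes on $H_{i_k}$. Hence
$$\langle F'(\hat w),(s,x)-\hat w\rangle=g^Ts-g_{p_k}S(\hat s^k)\ge0,$$
and $\hat w$ is the subspace minimizer. By induction, the iterates are exactly $(s^k,x^k_\varepsilon)$.

Finally, $F_0=F-\Lambda S$ does not depend on $\Lambda$, and $\min_VF_0\le F(u)\le F(0,0)=0$. Therefore $d_k=\Lambda S(s^k)+O(1)$ as $\Lambda\to\infty$. A large $\Lambda$ gives (22). ∎

## The sharpness of the rate

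Fix $M>1$. The worst-case factor per sweep of Algorithm 2 is
$$\rho=\limsup_{n\to\infty}\Big(\sup\frac{F(u^n)-F(u)}{F(u^0)-F(u)}\Big)^{1/n}.$$
The supremum is over all problems with $m$ subspaces that satisfy (5), (6) and (8) with $C_1L/\kappa\le M$, and over all $u^0\in K\setminus\{u\}$.

**Theorem 2** *Let $m\ge3$, $M>1$ and $0<\alpha\le1$. With $\zeta=(1+m\alpha)^3(1-\alpha)^{m-2}$,*
$$\frac\Phi{1+3M^2\zeta}\le1-\rho\le\Phi\,(1+12\Phi).\tag{24}$$
*In particular, $1-\rho\asymp\Phi$ with constants depending only on $M$. For $\alpha<1$, the ratio $(1-\rho)/\Phi$ tends to $1$ as $(1-\alpha)^m\to0$.*

**Proof.** Put $\beta=1-\alpha$. From $\beta^m\le1/(1+m\alpha)$ we get
$$\Phi\le\alpha(1+m\alpha)\beta^{m-2}\le\zeta.\tag{25}$$
For $\alpha<1$, Theorem 1 with $C_2=mL$ gives $1-\rho\ge1/(1+C^*)$, where
$$\Phi(1+C^*)\le\Phi+1+2M^2(1+m^2\alpha^2)\frac\Phi\alpha\le1+3M^2\zeta.$$
This proves the left inequality in (24), which is trivial for $\alpha=1$.

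For the right inequality, read indices modulo $m$ and use the rule $p_k=i_k-1$. If $\alpha=1$, take $s^0=\mathbf e_m$. The mass is then never at the index being used, so $S(s^k)=1$ for all $k$. Lemma 2, with $\delta\to0$, gives $\rho=1$. If $\Phi>1/4$, the right side of (24) exceeds $1$ and there is nothing to prove.

Now let $\alpha<1$ and $\Phi\le1/4$. Put
$$\varphi(q)=(1-q)\sum_{l=0}^{m-1}(q/\beta)^{l-1},\qquad\lambda=1+4\Phi,\qquad q_0=1-\frac{\lambda\Phi}m.$$
By (19) and Bernoulli's inequality,
$$\varphi(q_0)\ge\alpha\lambda q_0^{m-2}\ge\alpha\lambda(1-\lambda\Phi)=\alpha(1+3\Phi-8\Phi^2-16\Phi^3)\ge\alpha.$$
Since $\varphi(1)=0$, there is a $q\in[q_0,1)$ with $\varphi(q)=\alpha$. Take
$$s^0_l=\frac{1-q}\alpha\,(q/\beta)^{l-1},\qquad l=0,\dots,m-1.$$
Then $S(s^0)=1$, and (21) gives $S(s^1)=q$. For $l=1,\dots,m-1$ we have $s^1_l=\beta s^0_l=qs^0_{l-1}$. Comparing the sums shows that also $s^1_0=qs^0_{m-1}$.

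Thus $s^1$ is $q$ times the cyclic shift of $s^0$, and induction gives $S(s^k)=q^k$. Apply Lemma 2 to $n$ sweeps and let $\delta\to0$. The supremum in the definition of $\rho$ is at least $q^{mn}$, so
$$\rho\ge q^m\ge1-\Phi-4\Phi^2.$$
This proves (24).

For $\alpha<1$ and $t=-m\log\beta\ge m\alpha$, we have $\Phi\le\zeta\le(1+t)^3e^{-t/3}$. This function of $t$ is bounded and tends to zero as $t\to\infty$, which gives the last two statements. ∎

By (25), $m\Phi$ is bounded by an absolute constant, while $\Phi\ge1/(em)$ for $\alpha=1/m$. Up to constants, the best damping for the sequential method is therefore that of the parallel method.

In the problems of Lemma 2, the constant $C_2$ may be of order $m$. The exponential loss does not depend on this.

**Theorem 3** *Let $m\ge3$, $0<\alpha\le1$, $n\ge1$ and $0<\delta\le1/m$. There is a finite dimensional quadratic problem with simple bounds which satisfies (5)–(7) with $\kappa=1-\delta$, $C_1=1$ and $C_2=7$, and for which Algorithm 2, from a suitable $u^0$, gives*
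$$\frac{F(u^n)-F(u)}{F(u^0)-F(u)}\ge1-3n\alpha(1-\alpha)^{\lfloor2m/3\rfloor-1}-\delta.$$

**Proof.** Choose a set $I$ of three indices, containing $m$, whose cyclic gaps are at most $\lceil m/3\rceil$. Let the target $p_k$ be the last element of $I$ strictly before $i_k$ in the cyclic order. We take $s\in\mathbb R^I$, read $s_j=0$ for $j\notin I$ in (20), and start from $s^0=\mathbf e_m$.

We modify the construction of Lemma 2. Introduce unconstrained variables $\xi_j\in\mathbb R^I$ for $j\notin I$, initially zero. Add $m\varepsilon^2|\xi|^2$ to the squared norm and half of it to $F$. For $j\in I$ keep $V_j=Z_j\times H_j$, now with $Z_j\subset\mathbb R^I$, and add all the $\xi$-variables to $V_m$. For $j\notin I$ put
$$V_j=\{(z,x,\xi):\ S(z)=0,\ x\in H_j,\ \xi_j=z,\ \xi_l=0\text{ for }l\ne j\}.$$

The bound on the Hessian is unchanged. Condition (6) holds with $C_1=1$: split the $s$-component among $I$, split the $x$-component as before, and give the $\xi$-component to $V_m$.

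The iterates again follow (20). In a step with index $m$, the subspace minimizer has $\xi=0$. In a step with $j\notin I$, the candidate minimizer has $\hat\xi_j=\xi_j+\hat s^k-s^{k-1}$, and the optimality test uses $g+m\varepsilon^2\hat\xi_j$ in place of $g$. These $\xi$-values do not depend on $\varepsilon$ or $\Lambda$. By (23), the differences $g_l-g_{p_k}$, $l\ne p_k$, are positive and of order $\varepsilon$. The test is therefore still passed for small $\varepsilon$, and (22) holds.

To estimate $C_2$, take $y_i\in V_i$ with $s$-components $z_i$. For $i\notin I$ we have $\|(z_i,0,0)\|^2\le\|y_i\|^2/m$, so
$$\sum_i\|(z_i,0,0)\|\le2\Big(\sum_i\|y_i\|^2\Big)^{1/2}.$$
The $s$-part of the inner product thus contributes at most $4$ to $C_2$. Every coordinate of $x$ or $\xi$ occurs in at most two subspaces, so these parts contribute at most $2$. The difference between the Hessian and the inner product contributes at most $m\delta\le1$.

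At their first visits, the two indices of $I\setminus\{m\}$ carry no mass. Every other visit to an index $j\in I$ is preceded by at least $m-1-\lceil m/3\rceil=\lfloor2m/3\rfloor-1$ consecutive steps in which $j$ is not the target. Each of them multiplies $s_j\le1$ by $1-\alpha$. There are $3n$ visits to $I$, so (21) and (22) give the result. ∎

## Other orderings of the subspaces

One may try symmetric sweeps, repeated visits, variable damping or random permutations. None of them improves the worst-case order $m^2$.

**Theorem 4** *Let $m\ge3$ and $0<\delta<1$. In each of the following cases there is a problem, with the structure and constants stated in Lemma 2, for which the given bound holds.*

*a) For any given schedule of $N$ steps,*
$$d_N/d_0\ge1-\frac N{\lfloor m^2/4\rfloor}-\delta.$$

*b) For any given schedule of $N$ undamped steps, $d_N/d_0\ge1-\delta$.*

*c) For $n$ sweeps in independent, uniformly random orders, with any damping parameters $\alpha_1,\dots,\alpha_{nm}$ fixed in advance,*
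$$\mathbb E\,d_{nm}/d_0\ge1-\frac{2n}{m-1}-\delta.$$

**Proof.** We take $s^0=\mathbf e_{p_0}$ and interpret (20) probabilistically. Mark time $0$, and mark each step $k$ independently with probability $\alpha_k$. A particle starts at $p_0$. At a marked step $k\ge1$, it is removed if it is at $i_k$, and otherwise it moves to $p_k$. Then $s^k_l$ is the probability that it is at $l$ after step $k$. Consequently
$$1-S(s^N)\le\mathbb E\,\#\{\text{consecutive marks }k<k'\le N:\ i_{k'}=p_k\}.\tag{26}$$

In a) and b), two successive steps $(i,\alpha)$, $(i,\alpha')$ may be merged into the single step $(i,\,1-(1-\alpha)(1-\alpha'))$. We may thus assume $i_{k+1}\ne i_k$. The words $\omega_k$ are then distinct, and the targets $p_k\ne i_k$ can be chosen freely. For b), choose them so that also $p_k\ne i_{k+1}$. The right side of (26) is then zero.

For a), put $h=\lceil m/2\rceil$. At least $\lfloor m/2\rfloor$ indices do not occur among those of $i_k,\dots,i_{k+h-1}$ that are defined. For each such index $p$, consider the event that $k$ is marked and that the next mark $k'$ exists and has $i_{k'}=p$. These events are disjoint, and each implies $k'-k\ge h$. Let $p_k$ be an index whose event has the least probability. There are at most $N/h$ gaps of length at least $h$ between consecutive marks. So the right side of (26) is at most
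$$\frac N{h\lfloor m/2\rfloor}=\frac N{\lfloor m^2/4\rfloor}.$$

For c), there are finitely many possible schedules. Take $p_0=1$ and let $\pi(\omega)$ be the next to last letter of $\omega$, with any permitted value for one-letter words. The marks are independent of the permutations. Condition on the marks and consider consecutive marks $k<k'$.

* If $k=0$, or if $k'$ lies in a later sweep than $k$, then $i_{k'}=p_k$ has probability $1/m$.
* If both lie in one sweep and $k$ is its first step, this probability is at most $1/(m-1)$.
* Otherwise $p_k=i_{k-1}$ has already been used in that sweep, and the probability is zero.

Each sweep contains $k'$ for at most one pair of each of the first two kinds. The expectation of the right side of (26) is therefore at most $2n/(m-1)$.

In all three cases, Lemma 2 completes the proof. ∎

For bounded $C_1L/\kappa$, the order $m^2$ in a) is attained by Algorithm 2 with $\alpha=1/m$, by Theorem 1. In c) it is attained without damping, by applying (10) to the first step of each sweep. Independent sampling needs only $O(m)$ steps, again by (10). This contrasts with the classes of unconstrained quadratics in [KLY25], for which permutations are better than independent sampling.

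## An example without convergence

Theorem 4 b) shows that the undamped method can stall for any prescribed number of steps. With a curved constraint it can stall forever. The rotation among three blocks below recalls Powell's example [Pow73]. There the functional is not convex, whereas here it is a positive definite quadratic.

**Theorem 5** *For every $m\ge3$ there is a problem in the Euclidean space $\mathbb R^{10}$, with quadratic $F$ and coordinate subspaces $V_i$, which satisfies (5), (6) and (8) with $\kappa=1/2$, $C_1=7$ and $L=5/2$, and for which Algorithm 2 with $\alpha=1$ converges, from a suitable $u^0$, to a point different from $u$.*

**Proof.** It suffices to treat $m=3$, since $V_3$ can be repeated. Indices are read modulo $3$.

*The problem.* Put
$$D=\{(a,b):\ a\ge0,\ \sqrt{1+a^2}-1\le b\le1\},$$
$$Y=\{(y_1,y_2,y_3):\ y_l\in g_lD\text{ for some }g\in[0,1]^3\text{ with }g_1+g_2+g_3=2\}.$$
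Both sets are compact and convex. The set $D$ contains $0$, and its points have norm at most $2$. The variables are $t\in\mathbb R$, $y_l=(a_l,b_l)\in\mathbb R^2$ and $x\in\mathbb R^3$. Define
$$K=\{(t,(1-t)y,x):\ 0\le t\le1,\ y\in Y,\ x\in\mathbb R^3\},$$
$$V_j=\{(t,y,x):\ y_j=0,\ x_l=0\text{ for }l\ne j\},$$
$$F=\tfrac12(t-1)^2+\sum_{l=1}^3\Big(\tfrac12a_l^2+\tfrac12(1+b_l)^2+x_l^2+\tfrac12a_l(x_{l+2}-x_l)\Big).$$
The block of the Hessian that couples $a$ and $x$ has norm $\sqrt3/2$. Hence all eigenvalues of the Hessian lie in $[1/2,5/2]$. Since $b_l\ge0$ on $K$, the solution is $u=(1,0,0)$.

*Verification of (6).* The $x$-component splits orthogonally, so we omit it. Then $K$ is the pyramid with apex $P=(1,0)$ and base $Y$, identified with $\{0\}\times Y$. We need two facts about the base.

First, let $y,y'\in Y$ have weights $g,g'$. Apply Lemma 1 to $g'-g$, with $\theta_{jj}=0$, and put $\bar z^j_l=\theta_{jl}(y_l'-y_l)$. Then $y+\bar z^j\in Y$, with weights $g_l+\theta_{jl}(g_l'-g_l)$. Moreover,
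$$\bar z^j\in V_j,\qquad\sum_j\bar z^j=y'-y,\qquad\sum_j|\bar z^j|^2\le|y'-y|^2.$$

Second, write $y_l=g_l\tilde y_l$ with $\tilde y_l\in D$. Let $y^j\in Y$ be $\tilde y$ with its block $j$ replaced by zero. Then $y=\sum_j(1-g_j)y^j$ is a convex combination, $P-y^j\in V_j$, and $|P-y^j|\le3$.

Now take $w=tP+(1-t)y$ and $v=t'P+(1-t')y'$. Put $\tau=|t'-t|$, $\lambda=1-\max\{t,t'\}$ and
$$z_j=\tau r_j+\lambda\bar z^j,\qquad r_j=\begin{cases}(1-g_j)(P-y^j),&t'\ge t,\\(1-g_j')\big((y')^j-P\big),&t'<t.\end{cases}$$
Then $z_j\in V_j$ and $\sum z_j=v-w$. In the two cases, $w+z_j$ equals, respectively,
$$tP+\tau(y+r_j)+\lambda(y+\bar z^j)\qquad\text{and}\qquad t'P+\tau(P+r_j)+\lambda(y+\bar z^j).$$
Each is a convex combination of points of $K$. Since $\sum|r_j|\le3$ and $\tau\le|v-w|$, we have $\lambda|y'-y|\le|v-w|+3\tau$. Therefore
$$\Big(\sum_j|z_j|^2\Big)^{1/2}\le3\tau+\lambda|y'-y|\le7|v-w|.$$

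*The iterates.* For $k\ge0$, let $j\equiv k\pmod3$ and $c_k=3^{-k}/6$. Define $w_k$ by $t=0$ and
$$(x_j,x_{j+1},x_{j+2})=c_k(1,9,3),\qquad(a_j,a_{j+1},a_{j+2})=c_k(6,2,0),\qquad b_l=\sqrt{1+a_l^2}-1.$$
Then $w_k\in K$, with weights $g_j=g_{j+1}=1$ and $g_{j+2}=0$. Since $c_{k-1}=3c_k$, we also have $w_k-w_{k-1}\in V_j$. We claim that $w_k=T_jw_{k-1}$.

Every point of $K\cap(w_{k-1}+V_j)$ has the same block $y_j$ as $w_k$. This block is nonzero. It does not belong to $\sigma D$ for any $0<\sigma<1$, because that would require
$$b_j\ge\sqrt{\sigma^2+a_j^2}-\sigma>\sqrt{1+a_j^2}-1.$$
All admissible points of the subproblem therefore have $t=0$ and $y_{j+1},y_{j+2}\in D$.

At $w_k$, direct computation gives
$$\partial_{x_j}F=0,\qquad\nabla_{y_{j+1}}F=\Big(-a_{j+1},\sqrt{1+a_{j+1}^2}\Big),\qquad\nabla_{y_{j+2}}F=(3c_k,1).$$
The second of these is an inward normal to $D$ at $y_{j+1}$. The third has a nonnegative inner product with every point of $D$, and $y_{j+2}=0$. Thus $\langle F'(w_k),v-w_k\rangle\ge0$ for all admissible $v$, which proves the claim.

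Starting from $u^0=w_0$, we obtain $u^n=w_{3n}\to(0,0,0)\ne u$. ∎

On this same problem, Algorithm 1 converges linearly by (10), and so does Algorithm 2 for every $0<\alpha<1$, by Theorem 1.
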